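# A SHORT CONVERGENCE PROOF FOR THE JACOBIAN SMOOTHING METHOD OF KANZOW AND PIEPER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian smoothing method of Kanzow and Pieper applies to any nonlinear complementarity problem with a continuously differentiable mapping. Their main theorem states that every accumulation point of the iterates is a stationary point of the Fischer-Burmeister merit function. We give a short, self-contained proof for the unchanged algorithm under the same assumptions. Although the method switches between different merit functions, a single potential satisfies an Armijo inequality at every iteration, and the classical argument for descent methods then applies. We also reprove the local theorem: if an accumulation point is an R-regular solution, the iterates converge to it Q-superlinearly, and Q-quadratically if the Jacobian of the mapping is locally Lipschitzian.

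**Key Words:** Nonlinear complementarity problem, Jacobian smoothing, potential function, global convergence, quadratic convergence.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad(i=1,\dots,n).$$

For $\mu\ge0$, put

$$\varphi_\mu(a,b):=\sqrt{a^2+b^2+2\mu}-a-b,\qquad \Phi_\mu(x):=\big(\varphi_\mu(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\mu(x):=\tfrac12\|\Phi_\mu(x)\|^2,$$

and omit the subscript when $\mu=0$. Thus $\varphi$ is the Fischer-Burmeister function [7], $\varphi_\mu$ is its smoothing from [9], and the solutions of NCP($F$) are exactly the zeros of $\Phi$. Two lines of earlier work are relevant here.

**Jacobian Smoothing Methods:** Chen, Qi and Sun [3] compute a search direction from a smoothed Jacobian and the unsmoothed residual. Kanzow and Pieper [10] made this approach well-defined for arbitrary $F$ by adding gradient steps, in the spirit of [4]. Inexact, trust region and other variants appear in [11, 13, 15].

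The main result of [10], Theorem 5.8, says that all accumulation points are stationary for $\Psi$. The difficulty is that a Newton step decreases $\Psi_{\mu_k}$, whereas a gradient step decreases $\Psi$. The proof in [10] is the simplest one known to us. It splits the iterations into blocks, derives geometric estimates for these blocks, and analyzes subsequences of gradient steps and of Newton steps separately. The Newton case is divided again according to the limit of $\mu_k$.

**Potential Functions:** Adding a multiple of the smoothing parameter to a smoothed objective in order to obtain monotonicity is a known device, see Bian and Chen [2] and, recently, Tao [14]. The closest precedent is in [10] itself: inequality (29) there shows that $\|\Phi_{\mu_k}(x^k)\|+\sqrt{2n\mu_k}$ does not increase *within* a block.

Our observation is that the blocks become unnecessary once the second term is given the weight 3. The algorithm at least halves $\sqrt{\mu_k}$ after each gradient step, and with this weight the reduction pays for the change of merit function. As a result,

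$$\tfrac12\Big(\|\Phi_{\mu_k}(x^k)\|+3\sqrt{2n\mu_k}\Big)^2$$

decreases in *every* iteration by at least the amount demanded in the line search. One application of the textbook Armijo argument [1, Section 1.2] then finishes the proof.

Sections 2 and 3 contain elementary facts about $\Phi_\mu$, and Section 4 states the algorithm. The main theorem is proved in Section 5, using only Proposition 2.1 and Lemmas 4.2 and 5.1. Section 6 treats local convergence, and Section 7 contains some final remarks. No result of [10] is assumed.

Norms are Euclidean for vectors and spectral for matrices. We write $\kappa:=\sqrt{2n}$ and $\mathbf 1:=(1,1)^T$. The vector $z_i(x):=(x_i,F_i(x))^T$ has the Jacobian $z_i'(x)\in\mathbb R^{2\times n}$. Numbered references to [10] follow its preprint of October 13, 1997.

## 2 Preliminaries

For $z\in\mathbb R^2$ and $\mu\ge0$, define

$$g_\mu(z):=\frac{z}{\sqrt{\|z\|^2+2\mu}}-\mathbf 1,\qquad\text{with } g_0(0):=-\mathbf 1 .$$

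Then $\|g_\mu(z)\|\le3$, and $g_\mu(z)=\nabla\varphi_\mu(z)$ unless $(z,\mu)=(0,0)$. Let $J_\mu(x)$ be the matrix with rows $g_\mu(z_i(x))^Tz_i'(x)$. It is bounded on bounded sets of $x$, uniformly in $\mu$, and it equals $\Phi_\mu'(x)$ for $\mu>0$.

The following two facts are known, cf. [10, Section 2].

**Proposition 2.1.**

*(a) If $\mu\ge\nu\ge0$, then $\|\Phi_\mu(x)-\Phi_\nu(x)\|\le\kappa(\sqrt\mu-\sqrt\nu)$ for all $x$.*

*(b) For every $\mu\ge0$, the function $\Psi_\mu$ is differentiable with $\nabla\Psi_\mu(x)=J_\mu(x)^T\Phi_\mu(x)$. This gradient is jointly continuous in $(x,\mu)\in\mathbb R^n\times[0,\infty)$.*

**Proof.** (a) The number $\sqrt{\|z\|^2+2\mu}$ is the norm of $(z,\sqrt{2\mu})\in\mathbb R^3$. By the triangle inequality, each component of $\Phi_\mu(x)-\Phi_\nu(x)$ is at most $\sqrt{2\mu}-\sqrt{2\nu}$ in modulus.

(b) The gradient of $\frac12\varphi_\mu^2$ at $z$ is $\varphi_\mu(z)g_\mu(z)$. This is clear for $(z,\mu)\ne(0,0)$, and it holds at $(0,0)$ because $\varphi(z)^2=O(\|z\|^2)$. Both factors are continuous in $(z,\mu)$ away from $(0,0)$. At $(0,0)$, the first tends to zero and the second is bounded, so the product is continuous there too. Now apply the chain rule. □

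## 3 Jacobian Smoothing

The algorithm uses a threshold for the smoothing parameter. Let $\Phi(x)\neq0$ and $\delta>0$. Taking the minimum and maximum over the nonempty set of indices with $z_i(x)\ne0$, put

$$a:=\min_i\|z_i(x)\|^2,\qquad b:=\max_i\|z_i'(x)^Tz_i(x)\|,$$

and

$$\bar\mu(x,\delta):=\begin{cases}1&\text{if } nb^2\le\delta^2a,\\[1mm] \dfrac{\delta^2a^2}{2(nb^2-\delta^2a)}&\text{otherwise.}\end{cases}$$

For global convergence, it only matters that $\bar\mu(x,\delta)>0$. The next estimate, a version of [10, Proposition 3.4], is not needed before Section 6.

**Proposition 3.1.** *If $\Phi(x)\ne0$ and $0<\mu\le\bar\mu(x,\delta)$, then $\|J_\mu(x)-J_0(x)\|\le\delta$.*

**Proof.** Row $i$ of the difference vanishes if $z_i(x)=0$. Otherwise $\tau:=\|z_i(x)\|^2\ge a$, and the squared norm of this row is at most

$$b^2\Big(\frac1{\sqrt\tau}-\frac1{\sqrt{\tau+2\mu}}\Big)^2\le b^2\Big(\frac1\tau-\frac1{\tau+2\mu}\Big)\le\frac{2\mu b^2}{a(a+2\mu)}\le\frac{\delta^2}{n}.$$

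The last inequality is equivalent to $2\mu(nb^2-\delta^2a)\le\delta^2a^2$, which holds by the definition of $\bar\mu$. Summing over the rows bounds the Frobenius norm, and hence the spectral norm, by $\delta$. □

## 4 Algorithm

Below is Algorithm 4.1 of [10] with termination tolerance zero. We have changed only the notation: the auxiliary numbers $\nu_k$ and $q_k$ allow its two line searches to be written as one. Throughout, $r_k:=\|\Phi(x^k)\|$.

**Algorithm 4.1.** *(Jacobian Smoothing Method)*

**(S.0)** Take $x^0\in\mathbb R^n$, $\lambda,\alpha,\eta,\rho\in(0,1)$, $\gamma>0$, $0<\sigma<\frac12(1-\alpha)$ and $p>2$. Put $\beta_0:=r_0$, $\mu_0:=(\alpha r_0/(2\kappa))^2$ and $k:=0$.

**(S.1)** Stop if $\nabla\Psi(x^k)=0$.

**(S.2)** Try to compute a solution $d^k$ of

$$J_{\mu_k}(x^k)d=-\Phi(x^k).\tag{1}$$

If this succeeds and $\rho\|d^k\|^p\le r_k^2$, put $\nu_k:=\mu_k$ and $q_k:=r_k^2$ (*Newton step*). Otherwise put $d^k:=-\nabla\Psi(x^k)$, $\nu_k:=0$ and $q_k:=\|d^k\|^2$ (*gradient step*).

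**(S.3)** Let $t_k$ be the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

$$\Psi_{\nu_k}(x^k+td^k)\le\Psi_{\nu_k}(x^k)-\sigma tq_k,\tag{2}$$

and put $x^{k+1}:=x^k+t_kd^k$.

**(S.4)** Consider the test

$$r_{k+1}\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\big\}.\tag{3}$$

(i) If (3) holds, put $\beta_{k+1}:=r_{k+1}$ and pick

$$0<\mu_{k+1}\le\min\Big\{\Big(\frac{\alpha r_{k+1}}{2\kappa}\Big)^2,\ \frac{\mu_k}4,\ \bar\mu(x^{k+1},\gamma r_{k+1})\Big\}.$$

(ii) If (3) fails after a gradient step, put $\beta_{k+1}:=\beta_k$ and pick

$$0<\mu_{k+1}\le\min\Big\{\Big(\frac{\alpha r_{k+1}}{2\kappa}\Big)^2,\ \frac{\mu_k}4,\ \Big(\frac{r_k-r_{k+1}}{2\kappa}\Big)^2\Big\}.$$

(iii) If (3) fails after a Newton step, put $\beta_{k+1}:=\beta_k$ and $\mu_{k+1}:=\mu_k$.

**(S.5)** Increase $k$ by one and go to (S.1).

In [10], the test in (S.2) reads $\Phi(x^k)^T\Phi'_{\mu_k}(x^k)d^k\le-\rho\|d^k\|^p$. By (1), this is the same condition. It is understood that the method stops before (S.4) if $x^{k+1}$ solves NCP($F$).

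Two properties can be read off from the algorithm. With $s_k:=\kappa\sqrt{\mu_k}$, Step (S.4) gives

$$s_{k+1}\le s_k\ \text{ always},\qquad s_{k+1}\le\tfrac12s_k\ \text{ after a gradient step},\tag{4}$$

and Step (S.2) gives

$$\|d^k\|\le\max\big\{(r_k^2/\rho)^{1/p},\ \|\nabla\Psi(x^k)\|\big\}.\tag{5}$$

**Lemma 4.2.** *Every search direction satisfies $\nabla\Psi_{\nu_k}(x^k)^Td^k\le-(1-\alpha)q_k$.*

**Proof.** For a gradient step, the left-hand side is $-q_k$. For a Newton step, we use

$$\|\Phi_{\mu_k}(x^k)-\Phi(x^k)\|\le\alpha r_k.\tag{6}$$

If $\mu_k$ was set in (S.0), (i) or (ii), then $s_k\le\alpha r_k/2$, and (6) follows from Proposition 2.1 (a). If it was set in (iii), then (6) follows from the failure of (3). By (1) and (6),

$$\nabla\Psi_{\mu_k}(x^k)^Td^k=-\Phi_{\mu_k}(x^k)^T\Phi(x^k)\le-r_k^2+\alpha r_k^2.\qquad\square$$

If the method does not stop in (S.1), then $q_k>0$. Since $\sigma<1-\alpha$, Lemma 4.2 shows that (2) holds for all small $t>0$. A gradient step gives $r_{k+1}<r_k$, so all upper bounds in (S.4) are positive. Hence the algorithm is well-defined. As in [10], we assume from now on that it generates an infinite sequence.

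## 5 Global Convergence

Define

$$W_k:=\|\Phi_{\mu_k}(x^k)\|+3s_k .$$

The following inequality is the key to our proof.

**Lemma 5.1.** *For all $k$, we have $\frac12W_{k+1}^2\le\frac12W_k^2-\sigma t_kq_k$. In particular, $\sum_kt_kq_k<\infty$.*

**Proof.** Let $u:=\|\Phi_{\nu_k}(x^k)\|$ and $v:=\|\Phi_{\nu_k}(x^{k+1})\|$. The line search gives $u^2-v^2\ge2\sigma t_kq_k>0$. We apply Proposition 2.1 (a) and (4). For a Newton step,

$$W_k=u+3s_k,\qquad W_{k+1}\le v+(s_k-s_{k+1})+3s_{k+1}\le v+3s_k .$$

For a gradient step,

$$W_k\ge u+2s_k,\qquad W_{k+1}\le v+4s_{k+1}\le v+2s_k .$$

In both cases, $W_k\ge u+h$ and $W_{k+1}\le v+h$ for some $h\ge0$. Therefore

$$W_k^2-W_{k+1}^2\ge u^2-v^2+2h(u-v)\ge2\sigma t_kq_k.\qquad\square$$

We can now prove the main result, which is Theorem 5.8 of [10].

**Theorem 5.2.** *If $F$ is continuously differentiable and $x^*$ is an accumulation point of a sequence $\{x^k\}$ produced by Algorithm 4.1, then $\nabla\Psi(x^*)=0$.*

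**Proof.** Let $\{x^k\}_{k\in L}$ converge to $x^*$, and suppose that $\nabla\Psi(x^*)\ne0$. Then also $\Phi(x^*)\ne0$. Each $q_k$ is either $\|\Phi(x^k)\|^2$ or $\|\nabla\Psi(x^k)\|^2$, so there is a $q>0$ with $q_k\ge q$ for all $k\in L$.

By (5), the directions $\{d^k\}_{k\in L}$ are bounded. Hence the pairs $(x^k+td^k,\nu_k)$ with $k\in L$ and $t\in[0,1]$ lie in a compact subset of $\mathbb R^n\times[0,\mu_0]$. On this set, $(x,\mu)\mapsto\nabla\Psi_\mu(x)$ is uniformly continuous by Proposition 2.1 (b). Thus there is a $\bar t\in(0,1]$ such that, for all $k\in L$ and $t\in[0,\bar t]$,

$$\nabla\Psi_{\nu_k}(x^k+td^k)^Td^k\le\nabla\Psi_{\nu_k}(x^k)^Td^k+(1-\alpha-\sigma)q\le-\sigma q_k,$$

where the second inequality uses Lemma 4.2 and $q\le q_k$.

Integration shows that (2) holds for every $t\in[0,\bar t]$, so $t_k\ge\lambda\bar t$. Consequently $t_kq_k\ge\lambda\bar tq>0$ for all $k\in L$, which contradicts Lemma 5.1. □

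**Remark 5.3.** The only properties of the smoothing parameters used above are (4) and (6). In particular, the term $((r_k-r_{k+1})/(2\kappa))^2$ in rule (ii) can be deleted. Moreover, Theorem 5.2 remains true for all $0<\sigma<1-\alpha$ and $p>0$.

## 6 Local Convergence

This section gives direct proofs of Theorems 6.2 and 6.6 of [10]. Let $K$ be the set of all $k\ge1$ for which $\mu_k$ was set by rule (i). By that rule and Proposition 3.1,

$$\beta_k=r_k,\qquad s_k\le\tfrac\alpha2r_k,\qquad\|J_{\mu_k}(x^k)-J_0(x^k)\|\le\gamma r_k\qquad(k\in K).\tag{7}$$

We first combine the potential with a standard trapping argument.

**Theorem 6.1.** *Suppose that an accumulation point $x^*$ of $\{x^k\}$ is an isolated solution of* NCP($F$). *Then $K$ is infinite, $\mu_k\to0$ and $x^k\to x^*$.*

**Proof.** If $K$ were finite, $\beta_k$ would eventually equal a constant $\beta>0$, and the failure of (3) would give $r_k>\eta\beta$ for all large $k$. This is incompatible with $\Phi(x^*)=0$. So $K$ is infinite, and $\mu_k\to0$.

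By Proposition 2.1 (a), $r_k\le W_k\le r_k+4s_k$. Hence the decreasing sequence $\{W_k\}$ has a subsequence tending to zero, and it follows that $r_k\to0$.

Take any $\delta>0$ such that $x^*$ is the only solution with $\|x-x^*\|\le2\delta$. Let $m>0$ be the minimum of $\|\Phi\|$ on the shell $\delta\le\|x-x^*\|\le2\delta$. By (5) and $\|\nabla\Psi(x^k)\|\le\|J_0(x^k)\|r_k$, there is a $k_0$ such that, for all $k\ge k_0$,

$$r_k<m,\qquad\text{and}\qquad \|d^k\|\le\delta\ \text{ whenever }\|x^k-x^*\|<\delta .$$

If $k\ge k_0$ and $\|x^k-x^*\|<\delta$, then $x^{k+1}$ is within $2\delta$ of $x^*$ but not in the shell. Thus $\|x^{k+1}-x^*\|<\delta$. Such an index $k$ exists because $x^*$ is an accumulation point, so all later iterates stay within $\delta$ of $x^*$. Since $\delta$ can be arbitrarily small, $x^k\to x^*$. □

For a solution $x^*$, let $M:=F'(x^*)$ and

$$A:=\{i: x_i^*>0\},\qquad B:=\{i: x_i^*=F_i(x^*)=0\},\qquad C:=\{i:F_i(x^*)>0\}.$$

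The solution is *R-regular* [12] if $M_{AA}$ is nonsingular and $S:=M_{BB}-M_{BA}M_{AA}^{-1}M_{AB}$ is a $P$-matrix. We use the characterization of Fiedler and Pták [6]: $S$ is a $P$-matrix if and only if every $y\ne0$ has an index $i$ with $y_i(Sy)_i>0$.

The next lemma collects known regularity and semismoothness properties, cf. [5, 8]. The argument for part (a) is the one of Facchinei and Soares [5].

**Lemma 6.2.** *Let $x^*$ be an R-regular solution, and put $E(x):=\Phi(x)-J_0(x)(x-x^*)$.*

*(a) There is a $c>0$ such that $J_\mu(x)$ is nonsingular with $\|J_\mu(x)^{-1}\|\le c$ for all $x$ near $x^*$ and all small $\mu\ge0$.*

*(b) We have $E(x)=o(\|x-x^*\|)$ as $x\to x^*$. If $F'$ is locally Lipschitzian, then $E(x)=O(\|x-x^*\|^2)$.*

*(c) For all $x$ near $x^*$, we have $\|x-x^*\|\le2c\|\Phi(x)\|$.*

**Proof.** (a) By boundedness, it suffices to show that every limit $H$ of matrices $J_\mu(x)$ along a sequence $(x,\mu)\to(x^*,0)$ is nonsingular. Row $i$ of $H$ has the form $(w_i-\mathbf 1)^Tz_i'(x^*)$ with $\|w_i\|\le1$. Here $w_i=(1,0)^T$ for $i\in A$ and $w_i=(0,1)^T$ for $i\in C$.

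Let $Hy=0$. Then $(My)_A=0$ and $y_C=0$, so $y_A=-M_{AA}^{-1}M_{AB}y_B$ and $(My)_B=Sy_B$. For $i\in B$, the vector $(y_i,(Sy_B)_i)^T$ is orthogonal to $w_i-\mathbf 1$, which is nonzero and has no positive entry. Hence $y_i(Sy_B)_i\le0$ for all $i\in B$. This forces $y_B=0$, and therefore $y=0$.

(b) Write $z:=z_i(x)$ and $z^*:=z_i(x^*)$. Since $\varphi(z)=g_0(z)^Tz$,

$$E_i(x)=g_0(z)^T\big[z-z^*-z_i'(x)(x-x^*)\big]+g_0(z)^Tz^* .$$

The bracket is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ if $F'$ is locally Lipschitzian. The last term vanishes if $z^*=0$. Otherwise, $\mathbf 1^Tz^*=\|z^*\|$ gives, for $x$ near $x^*$,

$$g_0(z)^Tz^*=-\frac{\|z^*\|}2\,\Big\|\frac z{\|z\|}-\frac{z^*}{\|z^*\|}\Big\|^2=O(\|x-x^*\|^2).$$

(c) By (a), $\|x-x^*\|\le c(\|\Phi(x)\|+\|E(x)\|)$. Now use (b). □

As in [3, 10], the rate is obtained by showing that a large index $k\in K$ produces a full Newton step and that $k+1\in K$.

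**Theorem 6.3.** *Suppose that an accumulation point $x^*$ of $\{x^k\}$ is an R-regular solution of* NCP($F$). *Then $x^k\to x^*$ Q-superlinearly. If $F'$ is locally Lipschitzian, the convergence is Q-quadratic.*

**Proof.** The solution $x^*$ is isolated by Lemma 6.2 (c), so Theorem 6.1 applies. Since $\Phi$ is locally Lipschitzian, $r_k=O(\|x^k-x^*\|)$.

Let $k\in K$ be large. By Lemma 6.2 (a), system (1) has a unique solution $d^k$, and $\|d^k\|\le cr_k$. Since $p>2$ and $r_k\to0$, we have $\rho\|d^k\|^p\le r_k^2$, so a Newton step is taken. From

$$J_{\mu_k}(x^k)(x^k+d^k-x^*)=\big(J_{\mu_k}(x^k)-J_0(x^k)\big)(x^k-x^*)-E(x^k)$$

and (7), we obtain

$$\|x^k+d^k-x^*\|\le c\big(\gamma r_k\|x^k-x^*\|+\|E(x^k)\|\big).\tag{8}$$

By Lemma 6.2 (b) and (c), the right-hand side is $o(r_k)$. Hence $\theta_k:=\|\Phi(x^k+d^k)\|/r_k$ tends to zero along $K$.

Proposition 2.1 (a) and (7) now give

$$\Psi_{\mu_k}(x^k)-\Psi_{\mu_k}(x^k+d^k)\ge\tfrac12\Big[\big(1-\tfrac\alpha2\big)^2-\big(\theta_k+\tfrac\alpha2\big)^2\Big]r_k^2 .$$

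The coefficient of $r_k^2$ tends to $\frac12(1-\alpha)>\sigma$. So, for all large $k\in K$, we have $t_k=1$ and $r_{k+1}=\theta_kr_k\le\eta\beta_k$, which implies $k+1\in K$.

By induction, every large $k$ belongs to $K$ and satisfies $x^{k+1}=x^k+d^k$. Both rates follow from (8), Lemma 6.2 (b) and $r_k=O(\|x^k-x^*\|)$. □

## 7 Final Remarks

The Jacobian smoothing method is an Armijo descent method for the potential $\frac12W_k^2$. Because of this, its global convergence can be proved without the index set $K$, without block estimates, and without knowing whether $\mu_k$ tends to zero. Like the original result, Theorem 5.2 asserts neither that accumulation points exist nor that every stationary point solves NCP($F$).

Lemma 5.1 also confines the iterates to a level set, since $r_k\le W_k\le W_0\le(1+2\alpha)r_0$. The auxiliary Proposition 5.4 of [10] has the better constant $1+\alpha$, but neither bound is needed for the theorems above.

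The proof of Lemma 5.1 does not depend on how the search directions are computed. It may therefore be useful for variants such as those in [11, 13, 15], which we have not analyzed here.
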